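# Exact Conditions for Scalable Supervision of Partially Observed Multi-Agent Discrete-Event Systems with Observable Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-event systems whose agents are copies of finitely many templates, and compare scalable supervisors with the monolithic supremal relatively observable sublanguage. The specification is regular, prefix-closed and stated on template events, and every event may be disabled. An event shared by several groups is observable and may be executed by any choice of agents from these groups. In this setting we replace the sufficient conditions of Liu, Komenda and Li by necessary and sufficient ones. Safety for all numbers of agents has an explicit cutoff and is EXPSPACE-complete. It is decidable whether a scalable supervisor can be safe for all numbers of agents and maximally permissive for a prescribed number. With large enough templates, our procedure is maximally permissive for all large numbers of agents whenever any scalable supervisor is. If no events are shared, or if no agent can start with an unobservable event, this happens exactly when the monolithic supervisors have realizations of bounded size. Whether it happens is undecidable, even under all the earlier sufficient conditions.

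## 1 Introduction

A production cell or a fleet of vehicles typically consists of a few kinds of agents, each present in a number that changes during operation. A supervisor is scalable if it is designed once, from one template for each kind, and then serves any number of agents. One would like it to allow no more than the monolithic supervisor (safety) and no less (maximal permissiveness).

Control of isomorphic agents was studied in [3], and state-feedback control of parameterized systems in [4]. Scalable supervisors based on relabeling were designed in [2] for complete observation. Liu, Komenda and Li [1] treated partial observation by means of relative observability [5]. Their Theorem 2 derives safety from relative observability of the template plant. Their Theorem 7 derives maximal permissiveness from relabeling observation consistency (ROC) and its local version (LROC).

Recently Masopust proved that ROC is PSPACE-complete for a given plant and refuted the structural test for ROC proposed in [1], see [7]. He also determined the complexity of LROC [8]. These results concern sufficient conditions for one fixed plant. They leave open when a scalable supervisor matches the monolithic one as the number of agents varies.

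We answer this question when shared events are observable and instantiated symmetrically, which includes the independent agents of [2]. As in [1], languages are prefix-closed and controllability is not considered. Our contribution has four parts.

Firstly, we give an exact criterion for safety. A scalable supervisor is safe for all numbers of agents if and only if it is safe for one explicit number (Theorem 4). The new ingredient is that the removal of a string from the supremal relatively observable sublanguage can always be explained by a number of look-alike strings independent of the number of agents (Proposition 3). This makes counting abstraction [9] and Rackoff's bound [10] applicable.

Secondly, we give a decidable, necessary and sufficient condition for maximal permissiveness at a prescribed number of agents together with safety at all numbers (Theorem 6). It is strictly weaker than the hypotheses of [1].

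Thirdly, we treat maximal permissiveness for all large numbers of agents. The hypotheses of [1] do not ensure it together with safety (Example 8). Our main result, Theorem 9, uses none of these hypotheses. It shows that our procedure, with large enough templates, attains both properties whenever any scalable supervisor does. If no events are shared, or if no agent can start unobservably, it does so whenever the monolithic supervisors have bounded size. These may distinguish the agents and be redesigned for each number of agents, and our supervisor still needs no more states than they do.

Finally, we show that the safety test is EXPSPACE-complete, that the condition of Theorem 9 is undecidable, and that safety becomes undecidable if shared events may be unobservable.

Section 2 fixes notation and proves two general lemmas. Section 3 presents the design procedure and the safety criterion. Section 4 deals with maximal permissiveness. Section 5 proves Proposition 3 and studies the verification of our conditions, and Section 6 concludes.

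## 2 Preliminaries

Generators are finite and deterministic, and $L(\mathbf G)$ is the closed behavior of $\mathbf G$. Each alphabet is split into observable and unobservable events. The projection $P$ erases the latter, and $P(s)$ is the *observation* of $s$. A *supervisor* is a generator in which unobservable events label only self-loops. On a plant with language $L$, a supervisor $\mathbf V$ *realizes* $L(\mathbf V)\cap L$.

A language $K$ is *relatively observable* with respect to $C$ and $L$ if
$$
s\sigma\in K,\quad s'\in C,\quad s'\sigma\in L,\quad P(s)=P(s')\quad\Longrightarrow\quad s'\sigma\in K. \tag{1}
$$
As in [1], there is no marking condition. Let $L$ and $E$ be the languages of a plant generator and a specification generator, and put $C=E\cap L$. The prefix-closed sublanguages of $C$ satisfying (1) include $\{\varepsilon\}$ and are closed under union. In this section $K$ denotes the largest one.

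We need a description of $K$ in terms of single events; a fixpoint description is given in [6]. Every string splits uniquely into a *stem*, which is empty or ends with an observable event, and a *tail* of unobservable events. A *witness for $\sigma$ at $w$* is a string $s\in C$ with $P(s)=w$ and $s\sigma\in L$. At a given observation $w$ we use the following terms.

- The event $\sigma$ is *kept* if $s\sigma\in K$ for some witness $s$. By (1), this then holds for every witness.
- The event $\sigma$ is *illegal* if $s\sigma\notin C$ for some witness $s$.
- We write $\sigma\to\tau$ if $\tau$ occurs in the tail of a witness for $\sigma$.
- A *chain* of length $p\ge0$ is a sequence $\sigma_0\to\dots\to\sigma_p$ with $\sigma_p$ illegal.

**Lemma 1.**

(i) No chain at $w$ starts with an event kept at $w$.

(ii) If $w\in P(K)$, then every stem in $C$ with observation $w$ lies in $K$.

(iii) If $s\in K$ and $s\sigma\in L\setminus K$, then some chain at $P(s)$ starts with $\sigma$.

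*Proof.* (i) A kept event is not illegal, as $K\subseteq C$. If $\sigma$ is kept and $\sigma\to\tau$, then $\tau$ is kept, as $K$ is prefix-closed.

(ii) For $w=\varepsilon$ the only stem is $\varepsilon$. If $w=w'e$, then $e$ is kept at $w'$. Each stem in question is a witness for $e$ at $w'$ followed by $e$, so it lies in $K$.

(iii) Put $w=P(s)$ and suppose that there is no such chain. Let $\Gamma$ consist of $\sigma$ and all events reachable from it under $\to$, and let
$$K'=K\cup\{s'\tau\mid \tau\in\Gamma,\ s'\text{ is a witness for }\tau\text{ at }w\}.$$
No event of $\Gamma$ is illegal, so $K'\subseteq C$. Both parts of the union satisfy (1).

Consider a string $s'\tau$ in the second part. If $s'$ has an empty tail, then $s'\in K$ by (ii). Otherwise $s'=s''\tau'$, where $\tau\to\tau'$ and $s''$ is a witness for $\tau'$ at $w$, so $s'\in K'$. Thus $K'$ is prefix-closed. Hence $K'=K$ and $s\sigma\in K$, a contradiction. ∎

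The chains at $w$ depend only on the set of states that the stems in $C$ with observation $w$ reach in the product of the plant and specification generators. A subset construction updates this set. By Lemma 1, disabling exactly the first events of chains gives a computable supervisor that realizes $K$.

A *counter system* has finitely many control states and $d$ nonnegative integer counters. A transition changes the control state, subtracts a vector in $\{0,1\}^d$, provided that no counter becomes negative, and then adds a vector in $\{0,1\}^d$. The next lemma is Rackoff's argument [10], in the form we need.

**Lemma 2.** Consider a counter system with at most $c$ control states and at most $d$ counters. If a set of control states is reachable from a configuration, then it is reachable from that configuration in at most $\ell(c,d):=(2c)^{(d+1)!}$ steps.

*Proof.* The case $d=0$ is clear. Let $d\ge1$ and $\lambda=\ell(c,d-1)$. Cut a successful run at the first configuration in which some counter is at least $\lambda$, or at its end if there is none. After removing loops, the first part has at most $c\lambda^d$ steps.

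For the second part, delete the large counter from the system. By induction there is a successful continuation of at most $\lambda$ steps. It is valid in the original system, because each step subtracts at most one from the deleted counter. Finally, $c\lambda^d+\lambda\le(2c)^{1+d\cdot d!}\le\ell(c,d)$. ∎

## 3 Safety of Scalable Supervisors under Partial Observation

Let $\mathbf H_1,\dots,\mathbf H_l$ be template generators over $T_1,\dots,T_l$, and let $T=\bigcup_iT_i=T_o\,\dot\cup\,T_{uo}$. An event is *shared* if it belongs to more than one $T_i$.

For a vector $n=(n_1,\dots,n_l)$ of positive integers, group $i$ consists of the agents $(i,j)$ with $1\le j\le n_i$. The alphabet $\Sigma_n$ consists of all pairs $(a,J)$, where $a\in T$ and the set $J$ of *participants* consists of one agent from each group $i$ with $a\in T_i$. The relabeling map is $R(a,J)=a$, and $(a,J)$ is observable if and only if $a$ is. For a single group we write $a_j$ for the instance of $a$ executed by agent $j$.

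Let $s|_\alpha$ be the $R$-image of the subsequence of events of $s$ in which agent $\alpha$ participates. The plant language is
$$L_n=\{s\in\Sigma_n^*\mid s|_{(i,j)}\in L(\mathbf H_i)\text{ for all agents }(i,j)\}.$$
The paper [1] allows any pattern of sharing between groups and does not say how it changes with $n$. We have fixed the symmetric pattern.

Except in Theorem 13, we make two assumptions throughout.

**(B1)** The specification is $R^{-1}(F)$, where $F$ is the language of a generator $\mathbf F$ over $T$.

**(B2)** Every shared event is observable.

Assumption (B1) is the prefix-closedness and normality assumption of [1], in a form independent of $n$. By (B2), each unobservable event has exactly one participant.

Put $C_n=L_n\cap R^{-1}(F)$. The monolithic behavior $K_n$ is the largest prefix-closed sublanguage of $C_n$ that is relatively observable with respect to $C_n$ and $L_n$. It is invariant under permutations of agents within groups. Vectors are compared componentwise, and "for all large $n$" means for all $n$ above some fixed vector. We have
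$$
K_{n'}\cap\Sigma_n^*\subseteq K_n\qquad(n\le n'), \tag{2}
$$
because the left side is a prefix-closed sublanguage of $C_n$ satisfying (1).

Call the templates *quiet* if none has an unobservable transition at its initial state. Then (2) is an equality. Indeed, an agent that takes part in no observable event cannot move. So every string of $C_{n'}$ with observation in $\Sigma_n^*$ lies in $C_n$, and $K_n$ satisfies (1) with respect to $C_{n'}$ and $L_{n'}$.

For a generator $\mathbf S$ over $T$, put $L_n(\mathbf S)=L_n\cap R^{-1}(L(\mathbf S))$. We call $\mathbf S$

- *safe for $n$* if $L_n(\mathbf S)\subseteq K_n$;
- *uniformly safe* if it is safe for every $n$;
- *exact for $n$* if $L_n(\mathbf S)=K_n$, that is, safe and maximally permissive.

By (2), safety for $n'$ implies safety for every $n\le n'$. A *scalable supervisor* is a supervisor over $T$, applied to the plant through $R^{-1}$.

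### 3.1 Design procedure and cutoff

The procedure of [1] fixes a vector $k$ and performs synthesis on a relabeled plant $\mathbf M$ built from $k$ agents. In our model $L(\mathbf M)=R(L_k)$, since participants are chosen independently in each group. We perform synthesis before relabeling.

**(Q1)** Choose $k$ and compute a generator for $R(K_k)$.

**(Q2)** Form its observer. Add a self-loop $u\in T_{uo}$ at each observer state containing a state at which $u$ is defined. The resulting supervisor $\mathbf W_k$ satisfies, for $a\in T$,
$$
ta\in L(\mathbf W_k)\iff t\in L(\mathbf W_k)\text{ and }t'a\in R(K_k)\text{ for some }t'\text{ with }P(t')=P(t). \tag{3}
$$
This is the infimal observable superlanguage of [12].

**(Q3)** If $\mathbf W_k$ is not uniformly safe, report failure.

**(Q4)** Otherwise return a supervisor $\mathbf S_k$ over $T$ with the fewest states among those that are uniformly safe and whose language contains $R(K_k)$.

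The search in (Q4) is finite because $\mathbf W_k$ is a candidate. No step depends on the actual number of agents. What remains is to decide uniform safety, and this rests on the following result. Let $h=|T_{uo}|$.

**Proposition 3.** Assume (B1) and (B2). Let $s_0\in K_n$ and $s_0\sigma_0\in L_n\setminus K_n$. Then there are $p\le h+2$, events $\sigma_1,\dots,\sigma_p$ and strings $s_1,\dots,s_{p+1}$ such that:

**(C1)** $s_i$ is a witness for $\sigma_{i-1}$ at $P(s_0)$, for $1\le i\le p+1$;

**(C2)** $\sigma_i$ occurs in the tail of $s_i$ for $1\le i\le p$, and $s_{p+1}\sigma_p\notin C_n$;

**(C3)** if $D$ is the set of participants of $\sigma_0,\dots,\sigma_p$, then $s_0,\dots,s_{p-1}$ become equal when the unobservable events of agents in $D$ are erased.

The proof is given in Section 5. Let $z$ be the total number of template states and $m_F$ the number of states of $\mathbf F$. For a generator $\mathbf S$ over $T$ with $m$ states, define
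$$c=2^{h+2}\,m\,m_F^{\,h+3}\,z^{(l+h+2)(h+4)},\qquad N(\mathbf S)=h+3+\ell(c,z^3).$$

**Theorem 4.** Assume (B1) and (B2). A generator $\mathbf S$ over $T$ is uniformly safe if and only if it is safe for $N(\mathbf S)$ agents in each group.

*Proof.* A *conflict for $n$* consists of $p\le h+2$, events $\sigma_0,\dots,\sigma_p$ and strings $s_0,\dots,s_{p+1}$ that satisfy (C1)–(C3) and $s_0\sigma_0\in L_n(\mathbf S)$. A conflict gives a chain, so $s_0\sigma_0\notin K_n$ by Lemma 1(i). Conversely, Proposition 3 applied to a shortest string of $L_n(\mathbf S)\setminus K_n$ gives a conflict. Thus $\mathbf S$ is unsafe for $n$ if and only if there is a conflict for $n$.

Consider a conflict. The set $D$ has at most $l+p$ agents, and at most $p+1$ in each group. By symmetry we may assume that their indices are at most $h+3$. Fix $p$ and $\sigma_0,\dots,\sigma_p$. Divide the strings into the *bundles* $\{s_0,\dots,s_{p-1}\}$, $\{s_p\}$ and $\{s_{p+1}\}$, omitting the first if $p=0$.

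We construct a counter system that generates all the strings together. Its control state stores:

- the state of $\mathbf S$ along $s_0$, and the states of $\mathbf F$ along $s_1,\dots,s_{p+1}$;
- the state of each agent of $D$ along each string;
- for $1\le i\le p$, a bit recording whether $\sigma_i$ occurs in the current tail of $s_i$.

By (C3), an agent outside $D$ needs only one state per bundle. For each group and each tuple of its template states indexed by the bundles, a counter holds the number of agents outside $D$ that have this tuple. There are at most $c$ control states and at most $z^3$ counters.

A step does one of the following, provided that all affected transitions of $\mathbf S$, $\mathbf F$ and the templates are defined:

- append an observable event to all strings;
- append an unobservable event of an agent in $D$ to one string;
- append an unobservable event of an agent outside $D$ to all strings of one bundle.

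Each step moves at most one agent per group, so it has the form required in Lemma 2. From the initial configuration for $n$, the runs represent exactly the tuples of strings that have a common observation, satisfy (C3), and have $s_0\in L_n(\mathbf S)$ and $s_1,\dots,s_{p+1}\in C_n$. The remaining requirements on a conflict depend only on the control state, since all participants of the $\sigma_i$ lie in $D$.

By Lemma 2, some conflict is generated in at most $\ell(c,z^3)$ steps. In each group it involves at most that many agents outside $D$. After renaming these agents, it is a conflict for $N(\mathbf S)$ agents per group. The converse implication is trivial. ∎

Theorem 4 holds for every generator over $T$. In particular, it gives an exact test for the conclusion of Theorem 2 of [1] to hold for all $n$.

**Example 5.** Take one template whose language consists of the prefixes of $ac$, $au$, $ax$ and $bvu$, where $u,v,x$ are unobservable. Let $F$ consist of the prefixes of $abu$ and $abxv$.

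For $n\ge2$, the language $C_n$ consists of the prefixes of $a_ib_ju_i$ and $a_ib_jx_iv_j$ with $i\ne j$. At the observation $a_ib_j$ the event $v_j$ is illegal, while $u_i$ and $x_i$ have only the witness $a_ib_j$. Hence $K_n$ consists of the prefixes of $a_ib_ju_i$ and $a_ib_jx_i$. Also $K_1=\{\varepsilon,a_1\}$.

The supervisor $\mathbf W_2$ generates the prefixes of $ab\{u,x\}^*$ and is exact for every $n$. In contrast, the procedure of [1] removes $abu$ for every $k\ge2$, because $abxv\in F$ and $abxvu\in L(\mathbf M)\setminus F$.

## 4 Exact Conditions for Maximal Permissiveness

We begin with a prescribed number of agents.

**Theorem 6.** Assume (B1) and (B2). For every $k$ the following are equivalent, and it is decidable whether they hold.

(i) Some scalable supervisor is uniformly safe and exact for $k$.

(ii) $\mathbf W_k$ is safe for $N(\mathbf W_k)$ agents in each group.

In that case the procedure succeeds, and $\mathbf S_k$ is uniformly safe and exact for $k$. For quiet templates it is exact for every $n\le k$.

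*Proof.* By (3) and induction, $R(K_k)\subseteq L(\mathbf W_k)$. Let $\mathbf S$ be any supervisor with $R(K_k)\subseteq L(\mathbf S)$. Strings of $L(\mathbf S)$ with equal observations lead to the same state, so (3) and induction give $L(\mathbf W_k)\subseteq L(\mathbf S)$. Hence (i) implies that $\mathbf W_k$ is uniformly safe, which gives (ii).

If (ii) holds, then $\mathbf W_k$ is uniformly safe by Theorem 4. So $\mathbf S_k$ exists, and $K_k\subseteq L_k(\mathbf S_k)\subseteq K_k$. Condition (ii) is an inclusion of computable regular languages. The last claim follows from equality in (2). ∎

For comparison, we recall the conditions of [1].

*ROC* holds for $n$ if, whenever $s\in L_n$, $t'\in R(L_n)$ and $P(R(s))=P(t')$, there is $s'\in L_n$ with $R(s')=t'$ and $P(s')=P(s)$.

*LROC* holds for $n$ if, whenever $s\sigma,s'\sigma'\in L_n$, $P(s)=P(s')$ and $R(\sigma)=R(\sigma')\in T_{uo}$, we have $s'\sigma\in L_n$.

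The safety hypothesis of [1], which we call *SH$(k,n)$*, is that $R(L_k)$ is relatively observable with respect to $R(C_n)$ and $R(L_n)$.

**Proposition 7.** Under (B1) and (B2), each of the following implies the conditions of Theorem 6.

(α) ROC and LROC hold for $k$, and SH$(k,n)$ holds for all $n\ge k$.

(β) The templates are quiet, and ROC and LROC hold for all $n\ge k$.

*Proof.* We first repeat an argument from [1]: if ROC and LROC hold for $n$, then $R(K_n)$ is relatively observable with respect to $R(C_n)$ and $R(L_n)$. Let $s\sigma\in K_n$, $t'\in R(C_n)$, $t'R(\sigma)\in R(L_n)$ and $P(t')=P(R(s))$. ROC gives $s'\sigma'\in L_n$ with image $t'R(\sigma)$ and observation $P(s\sigma)$. Then $s'\in C_n$ and $P(s')=P(s)$. If $\sigma$ is observable, then $\sigma'=\sigma$. Otherwise LROC gives $s'\sigma\in L_n$. In both cases $s'\sigma\in K_n$, as required.

Fix $n\ge k$. We claim that there is a prefix-closed $Y$ with $R(K_k)\subseteq Y\subseteq F$ that is relatively observable with respect to $R(C_n)$ and $R(L_n)$. In case (β), take $Y=R(K_n)$. In case (α), take $Y=R(K_k)$, and let $ta\in Y$, $t'\in R(C_n)$, $t'a\in R(L_n)$ and $P(t)=P(t')$. Then SH$(k,n)$ gives $t'a\in R(L_k)$. Hence $t'\in F\cap R(L_k)=R(C_k)$, and $t'a\in Y$ by the first paragraph.

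Now $L_n\cap R^{-1}(Y)$ is a prefix-closed sublanguage of $C_n$ satisfying (1), so it lies in $K_n$. It contains $L_n(\mathbf W_k)$, by induction on length. Indeed, if $s\sigma\in L_n(\mathbf W_k)$ and $R(s)\in Y$, then $s\in C_n$, and (3) together with relative observability of $Y$ gives $R(s\sigma)\in Y$. Thus $\mathbf W_k$ is safe for all $n\ge k$, and hence uniformly safe. ∎

The converse fails. In Example 5, for $n\ge2$, ROC is violated by $s=a_1a_2c_1$ and $t'=auac$. LROC is violated by $s=a_1b_2$, $s'=a_1b_2x_1v_2$, $\sigma=u_1$ and $\sigma'=u_2$.

### 4.1 Maximal permissiveness for all large numbers of agents

The conditions of [1] do not guarantee that one scalable supervisor is exact for all large $n$.

**Example 8.** Let $\mathbf H^{(d)}$ have states $0,\dots,d$ and initial state $0$. For $1\le i\le d$ it has:

- an observable event $a^i$ from $0$ to $i$, and an observable event $b^i$ from $i$ to $0$;
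- an observable self-loop $c^i$ at every state;
- an unobservable self-loop $u^i$ at state $i$.

This template is quiet. Let $\nu_i$ be the number of occurrences of $a^i$ so far minus that of $b^i$, which is the number of agents in state $i$. Then $R(L_n)$ consists of the strings along which all $\nu_i\ge0$, $\sum_i\nu_i\le n$, and $u^i$ occurs only when $\nu_i>0$.

The observation determines the state of each agent, so LROC holds. For ROC, keep the observable events of $s$ and assign each $u^i$ of $t'$ to an agent in state $i$. Within $R(L_n)$, membership in $R(L_k)$ depends only on the observation, so SH$(k,n)$ holds. Thus all three conditions hold for every $F$ and all $k\le n$.

Now take $d=1$, drop the superscripts, and let $F$ consist of the strings without the factor $uc$. Only instances of $c$ are ever illegal, and they are illegal exactly when $\nu_1>0$. By Lemma 1, $K_n$ consists of the strings of $L_n$ in which $c$ occurs only when $\nu_1=0$.

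Suppose that a generator over $T$ is exact for $n$. If $i$ and $j$ initial occurrences of $a$, with $0\le i<j\le n$, led to the same state, then in both cases it would allow $i$ occurrences of $b$ followed by $c$. In the second case this is unsafe. So the generator has at least $n+1$ states.

Consequently, Theorems 2 and 7 of [1] cannot both hold for the same supervisor. The proof of the first uses that the relabeled supervisor is contained in $L(\mathbf M)$. The proof of the second uses antimonotonicity in the plant, which is not valid under that restriction.

Let $\mu(n)$ be the least number of states of a supervisor over $\Sigma_n$ that realizes $K_n$. Such a supervisor may depend on $n$ and treat each agent differently. Our main result is the following.

**Theorem 9.** Assume (B1) and (B2), and consider these statements.

(a) Some scalable supervisor is exact for all large $n$.

(b) For all large $k$, the procedure succeeds and $\mathbf S_k$ is exact for every $n\ge k$ (for every $n$, if the templates are quiet).

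(c) There is $M$ such that $\mu(n)\le M$ for all large $n$.

Then (a) and (b) are equivalent and imply (c). If no event is shared, or if the templates are quiet, all three are equivalent. In these two cases, when the statements hold, $\mathbf S_k$ has exactly $\mu(n)$ states for all large $k$ and $n$.

*Proof.* Clearly (b) implies (a). Inverse relabeling preserves the number of states, so (a) implies (c).

*(a) implies (b).* The argument is identification by enumeration, as in [13]. Let $\mathbf S$ have $m$ states and be exact for all $n\ge n_0$. It is uniformly safe. So for $k\ge n_0$ the procedure succeeds, and $\mathbf S_k$ has at most $m$ states.

Up to isomorphism there are finitely many supervisors $\mathbf S'$ over $T$ with at most $m$ states. For each one that forbids some string of $\bigcup_nL_n(\mathbf S)$, fix such a string. For large $k$ all these strings lie in $L_k(\mathbf S)=K_k$, so $\mathbf S_k$ is none of these supervisors. Therefore
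$$K_n=L_n(\mathbf S)\subseteq L_n(\mathbf S_k)\subseteq K_n\qquad(n\ge n_0).$$
For quiet templates, equality in (2) extends this to all $n$.

*(c) implies (a), in the two stated cases.* Let $K_\infty$ be the set of strings that lie in $K_n$ for all large $n$. It is invariant under renaming of agents within groups. By (2), $K_\infty\cap\Sigma_n^*\subseteq K_n$, and a string outside $K_\infty$ is outside $K_n$ for all large $n$. Up to renaming there are finitely many strings of each length. Hence, for every $\lambda$ and all $n$ that are large enough in terms of $\lambda$,
$$
K_n\text{ and }K_\infty\text{ contain the same strings of }\Sigma_n^*\text{ of length at most }\lambda. \tag{4}
$$

For each $n$, let $\mathbf V_n$ realize $K_n$ with states $1,\dots,\mu(n)$ and initial state $1$. Let $m$ be the least value that $\mu$ takes at arbitrarily large $n$. It exists by (c), and $\mu(n)\ge m$ for all large $n$.

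*Step 1: a scalable supervisor for $K_\infty$.* Let $\mu(n)=m$. A tuple $(j_1,\dots,j_l)$ of agent indices selects one instance of each $a\in T$. Keep only the transitions of $\mathbf V_n$ under the selected instances and relabel them. This gives an $m$-state supervisor over $T$, which we call the *color* of the tuple. The number of possible colors is finite and independent of $n$.

The product Ramsey theorem [14] states that, for a fixed number of colors and fixed $l$ and $\lambda$, every coloring of a product of $l$ sufficiently large sets is constant on some box $A_1\times\dots\times A_l$ with all $|A_i|=\lambda$. For each $\lambda$, choose $n$ with $\mu(n)=m$ so large that such a box exists and (4) holds. One color $\mathbf S$ occurs for infinitely many $\lambda$.

Let $s$ be a string of any of the plants, and take such a $\lambda\ge|s|$, with its vector $n$ and its box. Rename the agents of $s$ injectively into the sets $A_i$, obtaining $\tilde s\in L_n$. Each event of $\tilde s$ is selected by a tuple in the box, so it acts on $\mathbf V_n$ as its label acts on $\mathbf S$. Thus
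$$R(s)\in L(\mathbf S)\iff\tilde s\in L(\mathbf V_n)\iff\tilde s\in K_n\iff s\in K_\infty .$$
It follows that $L_n(\mathbf S)=K_\infty\cap\Sigma_n^*\subseteq K_n$ for every $n$.

*Step 2: equality for large $n$.* For quiet templates, $K_\infty\cap\Sigma_n^*=K_n$ and we are done. Suppose instead that no event is shared and that $\mu(n)\le M$. The *type* of an agent consists of its group $i$ and, for each $a\in T_i$, the partial map that its instance of $a$ induces on the states of $\mathbf V_n$. There are at most $l(M+1)^{M|T|}$ types.

Form a counter system with one counter for each pair of a type and a template state. Its control stores the state of $\mathbf V_n$ and the state of $\mathbf S$, where $\mathbf S$ is completed by a sink. A step moves one agent, if its template and $\mathbf V_n$ allow it. The runs from the initial configuration represent exactly the strings of $L(\mathbf V_n)\cap L_n=K_n$.

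If $K_n\ne L_n(\mathbf S)$, the sink is reachable. The numbers of control states and counters are bounded independently of $n$. By Lemma 2, $K_n\setminus K_\infty$ then contains a string whose length is bounded independently of $n$. For large $n$ this contradicts (4). So (a) holds.

Finally, apply the proof that (a) implies (b) to this $m$-state supervisor. For large $k$ and $n$, the supervisor $\mathbf S_k$ is exact for $n$ and has at most $m\le\mu(n)$ states. Hence it has exactly $\mu(n)$ states. ∎

## 5 Verification of the Conditions in Theorems 4 and 9

We first prove Proposition 3. The key fact is that the unobservable behaviors of different agents in two look-alike strings can be combined without leaving the specification, although the specification couples the agents.

**Lemma 10.** Assume (B1) and (B2). Let $w=e_1\cdots e_r\in P(K_n)$, and let
$$s=y_0e_1y_1\cdots e_ry_r,\qquad s'=y_0'e_1y_1'\cdots e_ry_r'$$
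be strings of $C_n$ with observation $w$. Suppose that no event of $y_r$ or $y_r'$ is illegal at $w$, and let $D$ be a set of agents. Form $s''$ from $s$ by replacing each $y_i$ with the events of $y_i$ executed outside $D$, followed by the events of $y_i'$ executed in $D$. Then $s''\in C_n$. Moreover, $s''|_\alpha=s'|_\alpha$ for $\alpha\in D$, and $s''|_\alpha=s|_\alpha$ for $\alpha\notin D$.

*Proof.* The identities hold because each unobservable event has one participant. They give $s''\in L_n$.

By Lemma 1(ii), the stems of $s$ and $s'$ lie in $K_n$. Each event in the stem of $s''$ occurs in one of these stems after the same observation, so it is kept at that observation. If a prefix $v$ of the stem of $s''$ lies in $K_n$ and $v\tau$ is the next prefix, then $v$ is a witness for $\tau$, whence $v\tau\in K_n$. By induction, the stem of $s''$ lies in $K_n\subseteq C_n$.

No event in the tail of $s''$ is illegal at $w$. Appending these events one at a time therefore keeps the string in $C_n$. ∎

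*Proof of Proposition 3.* By Lemma 1(iii), some chain at $w=P(s_0)$ starts with $\sigma_0$. Take a shortest one, $\sigma_0\to\dots\to\sigma_p$, and choose witnesses satisfying (C1) and (C2). If $p\le1$, there is nothing more to prove, so let $p\ge2$.

No event in the tails of $s_0,\dots,s_{p-1}$ is illegal. For $1\le i\le p-1$, an illegal event in the tail of $s_i$ would give a chain of length $i<p$. Since $s_0$ is a witness for $\sigma_0$, an illegal event in its tail would give a chain of length $1$. Thus Lemma 10 applies to $s=s_0$ and $s'=s_i$ for each $i\le p-1$.

Let $2\le i\le p-1$, and let $\alpha$ be the participant of the unobservable event $\sigma_i$. Suppose that $\alpha$ does not participate in $\sigma_0$. Lemma 10 with the set $\{\alpha\}$ gives $s''\in C_n$ with $\sigma_i$ in its tail. The participants of $\sigma_0$ behave in $s''$ as in $s_0$, so $s''\sigma_0\in L_n$. Then $\sigma_0\to\sigma_i$, which shortens the chain, a contradiction.

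Hence $\sigma_2,\dots,\sigma_{p-1}$ are unobservable events of participants of $\sigma_0$. They are distinct, by minimality. Each $u\in T_{uo}$ belongs to one group, and $\sigma_0$ has at most one participant in that group. So there are at most $h$ such events, and $p\le h+2$.

Finally, let $D$ be as in (C3). For $1\le i\le p-1$, replace $s_i$ by the string that Lemma 10 forms from $s_0$, $s_i$ and $D$. The participants of $\sigma_{i-1}$ and $\sigma_i$ lie in $D$, so (C1) and (C2) are preserved. Condition (C3) holds by construction. ∎

**Theorem 11.** Under (B1) and (B2), deciding whether a generator $\mathbf S$ over $T$ is uniformly safe is EXPSPACE-complete. For fixed templates it is decidable in time polynomial in the sizes of $\mathbf S$ and $\mathbf F$.

*Proof.* Guess $p$ and $\sigma_0,\dots,\sigma_p$, and search the counter system from the proof of Theorem 4 with $N=N(\mathbf S)$ agents per group. Its counters never exceed $N$, which has exponentially many bits. Savitch's theorem gives membership in EXPSPACE. For fixed templates, the number of guesses is constant, and the number of configurations is at most $c(N+1)^{z^3}$, which is polynomial in $m\,m_F$.

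For hardness we use Lipton's theorem [11]. Reachability of a given noninitial control state from zero counters is EXPSPACE-hard for counter systems in which each transition increments or decrements one counter.

Given such a system with $d$ counters, take one template with states $0,\dots,d$. Make each transition an observable event, leading from $0$ to $i$ if it increments counter $i$, and from $i$ to $0$ if it decrements it. Let $\mathbf S$ be the control graph, and let $F$ forbid exactly the transitions entering the target. Then $K_n=C_n$, and $R(L_n(\mathbf S))$ is the set of runs whose counter sum never exceeds $n$. So $\mathbf S$ is uniformly safe if and only if the target is unreachable. ∎

Next we show that the condition of Theorem 9 has no decidable equivalent.

**Theorem 12.** For the fixed template $\mathbf H^{(4)}$, which satisfies ROC, LROC and SH$(k,n)$ for all $k\le n$, it is undecidable, given $\mathbf F$, whether some scalable supervisor is exact for all large $n$.

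*Proof.* Halting of a deterministic two-counter machine from zero counters is undecidable [15]. Label an increment of counter $i$ by $a^i$, a decrement by $b^i$, and a successful zero test by $c^i$.

Add counters $3$ and $4$. Before each instruction, insert a routine that increments counter $3$, transfers it to counter $4$, and transfers it back. The $j$-th execution of the routine has the labels
$$a^3\,(b^3a^4)^j\,c^3\,(b^4a^3)^j\,c^4 .$$
Let $\rho$ be the finite or infinite label sequence of the computation. Let $F$ consist of the strings that have no factor $u^ic^i$ and whose observation labels a path from the start of the control graph.

No unobservable event is ever illegal, so all chains have length zero. An event possible in the plant is illegal exactly when it leaves the control graph or is an instance of $c^i$ with $\nu_i>0$. By Lemma 1,
$$K_n=\{s\in L_n\mid P(R(s))\text{ is a prefix of }\rho\}.$$
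If the machine halts, the path $\rho$ with all unobservable self-loops is exact for every $n$.

Suppose that it does not halt and that an $m$-state supervisor is exact for all large $n$. This supervisor allows every prefix of $\rho$. In the $m$-th execution of the routine, consider its states after $0,\dots,m$ repetitions of $b^3a^4$. Two of them coincide, so by determinism the last equals an earlier one. The supervisor therefore allows $c^3$ while $\nu_3>0$, and is unsafe for large $n$, a contradiction. ∎

Finally, (B2) cannot be dropped from Theorem 4. The proof compares two lists of agents through their consecutive pairs, an idea familiar from automata over infinite alphabets [17].

**Theorem 13.** Under (B1) without (B2), uniform safety of a scalable supervisor is undecidable, already for two groups.

*Proof.* A *queue word* is a nonempty word over $\{\mathit{in}_0,\mathit{in}_1,\mathit{out}_0,\mathit{out}_1\}$ with equally many inputs and outputs, in which the $j$-th output comes after the $j$-th input and has the same index. It is undecidable whether a regular language $\Lambda$ contains a queue word, since finite automata with a queue simulate Turing machines [16].

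The groups are *cells* and *leaders*. They share the observable events $\mathit{open}$, $\mathit{in}_\gamma$, $\mathit{out}_\gamma$ and the unobservable events $x,y,f$. Leaders also have the observable events $\mathit{go},\mathit{end},g$ and the unobservable event $e$. A cell generates the prefixes of
$$\mathit{open}\;\kappa\;\mathit{in}_\gamma\;\mathit{open}\;\kappa\;\mathit{out}_\gamma\;\varphi,\qquad\gamma\in\{0,1\},\quad(\kappa,\varphi)\in\{(\varepsilon,\varepsilon),(x,f),(y,f)\}.$$

A *block* consists of $\mathit{open}$, an optional mark $x$ or $y$, and an input or output. A leader generates the prefixes of the strings $\mathit{go}\,B\,\mathit{end}\,v$. Here $B$ is a nonempty sequence of blocks whose operations spell a word of $\Lambda$, and one of the following holds, with no further marks.

1. No block is marked, and $v=g$.
2. The last input and one output are marked $x$, and $v=fg$.
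3. Two consecutive inputs are marked $x,y$ in this order, so are two consecutive outputs, and $v=ff$.
4. The first input and the first output are marked $x$, and $v=ef$.

"Consecutive" refers to the order among operations of the same kind. This language is regular. Let $F$ forbid a second $\mathit{go}$ and the factor $ef$. Let $\mathbf S$ disable exactly a second $\mathit{go}$ and all unobservable events.

Lemma 1 does not use (B2). So $\mathbf S$ is unsafe for $n$ exactly when, for some $s\sigma\in L_n(\mathbf S)$, a chain at $P(s)$ starts with $\sigma$. Such a chain cannot contain a second $\mathit{go}$, which is observable and disabled. It therefore ends with an instance of $f$. Hence $s$ ends with $\mathit{end}$, and $\sigma$ is the event $g$ of the only active leader.

The leader alternates $\mathit{open}$ with operations, so each block is executed by a single cell. Each active cell performs one input and at most one later output, with the same index and mark. Write $f_\alpha$ for the instance of $f$ involving the leader and cell $\alpha$. Inspection of the witnesses gives the following.

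- We have $g\to f_\alpha$ exactly when $\alpha$ performed the last input and some output.
- We have $f_\alpha\to f_\beta$ exactly when $\alpha$ and $\beta$ are consecutive among the inputs and among the outputs, in the same order.
- The event $f_\alpha$ is illegal exactly when $\alpha$ performed the first input and the first output.
- All other arrows from these events lead to $e$, which is not illegal and has no outgoing arrow.

A chain from $g$ must thus pass from the last input cell to the first through all consecutive pairs. It exists exactly when every active cell performs an output, in the order of the inputs. In that case the operations form a queue word of $\Lambda$. Conversely, every queue word of $\Lambda$ can be executed in this way with enough cells. Hence $\mathbf S$ is uniformly safe if and only if $\Lambda$ contains no queue word. ∎

## 6 Conclusion

For prefix-closed specifications and symmetric, observable synchronization, we have obtained exact conditions for the safety and maximal permissiveness of scalable supervisors. Safety for all numbers of agents is decidable, also when combined with maximal permissiveness for a prescribed number. With large enough templates, the procedure (Q1)–(Q4) is exact for all large numbers of agents whenever any scalable supervisor is, although it is undecidable whether this is the case.

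Two questions remain open. We proved that bounded monolithic supervisors yield an exact scalable one only when no events are shared or the templates are quiet, and we do not know whether this restriction is needed. It also remains to extend the results to uncontrollable events and to nonblocking control.
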